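# The Cold Start Time of Collaborative Filtering: Matching Bounds and Four Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online recommendation model of Bresler and Karzand, with $N$ users, $q_U$ user types, $q_I$ item types and a random preference matrix. The cold start time is the first horizon at which the fraction of disliked recommendations can be held to a given level $\gamma$. With item structure only, Bresler and Karzand placed it between $\widetilde\Omega(\sqrt{q_I}/N)$ and $O(q_I\log N/N)$. We determine it up to constant factors for all polynomially large $q_U$ and $q_I$ and every fixed $\gamma$, apart from the boundaries between regimes. With item structure only and $q_I=N^\beta$, $\beta>1$, it is $\Theta\big((q_I/N)(\log N)^{1-1/k}\big)$ for $\gamma<1/e$, where the integer $k$ jumps at explicit values of $\gamma$. For $1/e<\gamma<1/2$ it is only $\Theta(\log N)$. When $q_I=q_U=N$ it is asymptotic to $\log^*N/(2\gamma)$. With structure in both spaces it can be bounded, even though removing either structure makes it diverge. The lower bounds hold for all adaptive algorithms.

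## 1 Introduction

A recommendation system that will be excellent next year is of little use to someone who gives up on it this week. The *cold start time* measures how long users must wait before their recommendations reach a prescribed quality.

Bresler and Karzand [6] introduced a model in which this question can be asked precisely. Users and items have hidden types, and a random matrix records which user types like which item types. Every user receives one item per round and never receives an item twice. Their user-user and item-item collaborative filtering (CF) algorithms have regret within logarithmic factors of optimal when only one of the two spaces has structure.

Their bounds on the cold start time are much further apart. With item structure only, their algorithm needs $O(q_I\log N/N)$ rounds, while their lower bound is $\widetilde\Omega(\sqrt{q_I}/N)$. For a small target $\gamma$ their full theorem gives $q_I^{1-O(\gamma)}/N$, which is still polynomially short. They suggest that the gap comes from their proof.

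We confirm this and find the exact order, which is smaller than their upper bound by an unbounded factor. Doing so requires the leading constant of the regret: moving $\gamma$ from $0.37$ to $0.36$ can change the cold start time from logarithmic to polynomial.

The lower bound in [6] treats the type of an item as known once the item has about $\log q_I$ ratings. At that price, the birthday paradox would supply items of equal type polynomially earlier than time $q_I/N$. Our main observation is that, without user structure, such a coincidence stays invisible until both items are rated by the same user type. In $T$ rounds only $O(NT^2)$ pairs of items can be brought together in this way, out of roughly $N^2T^2$. We then show that enlarging a known pair costs a factor $\log N$ more per comparison than finding it did. The two prices together produce the exponents $1-1/k$.

The matching algorithms use three ways to recognize items of equal type. One compares the popularity of items within a few classes of users. Another eliminates false matches at a tower rate. The third routes each item through a grid of users according to the ratings it receives, so that items of equal type tend to fall onto the same path.

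The closest earlier work besides [6] is its sequel [10], which determines the regret up to logarithmic factors when both spaces have structure. It defines cold start using the vanishing slope $\gamma/\log(NT)$, so it does not settle the fixed-slope question. Cold start guarantees in related models appear in [5, 7, 9], and regret lower bounds under the no-repetition constraint in [2].

Several ingredients are borrowed. Reference items, regularity of the preference matrix, and charging regret to first encounters with a type come from [6]. Our grid is a variant of the coalescing-path construction of Benjamini, Schramm and Wilson [4]. Elimination in $\log^*$ rounds follows the scheme of Agarwal, Agarwal, Assadi and Khanna [1] for biased coins. The popularity statistic resembles the use of degrees to label random graphs [3]. A scarcity of comparisons also governs collision search with limited memory [8].

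### 1.1 Outline

Section 2 gives the model and Section 3 the results. Sections 4 and 5 contain the algorithms and lower bound for horizons up to order $\log N$. Sections 6 and 7 do the same for polynomial horizons. Appendix A collects facts about the user types.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms have base 2, and $\log^*x$ is the number of times one must apply $\log$ to $x$ to obtain a value at most 1. Asymptotics are as $N\to\infty$, and implied constants may depend on fixed parameters. "Whp" means with probability $1-o(1)$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $o(N^{-C})$ for every $C$.

## 2 Model

### 2.1 Problem setup

There are $N$ users and infinitely many items. In round $t$ the algorithm gives each user $u$ an item $a_{u,t}$ that $u$ has not received before, and observes a rating $L_{u,a_{u,t}}\in\{\pm1\}$. Its choices may depend on earlier rounds and on private randomness. Its regret is

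$$\mathtt{regret}(T)=\frac1N\,\mathbb E\sum_{t\le T}\sum_{u\le N}\mathbf 1[L_{u,a_{u,t}}=-1].$$

Let $R(T)$ be the smallest regret of an algorithm that knows $T$ and the model parameters. The optimal cold start time is

$$\mathsf{coldstart}(\gamma)=\min\{T:R(T)\le\gamma T\}.$$

The function $R$ is nondecreasing. Restarting on unused items shows that

$$R(T+T')\le R(T)+R(T').\tag{1}$$

In lower bounds we may assume, by averaging and symmetry, that the algorithm is deterministic and uses only items in $[NT]$. The history through round $t$ is denoted $\mathcal H_t$.

### 2.2 User preferences

Each user has a uniform type $\tau_U(u)\in[q_U]$, and each item a uniform type $\tau(i)\in[q_I]$. The matrix $\Xi=(\xi_{g,j})$ has uniform $\pm1$ entries. All these variables are independent and hidden, and $L_{u,i}=\xi_{\tau_U(u),\tau(i)}$.

A *group* is the set of all users of one type. A *$k$-cluster* is a set of $k$ items of one type.

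### 2.3 Regimes of interest

We fix $\alpha,\beta>0$ and take

$$q_U=\lceil N^\alpha\rceil,\qquad q:=q_I=\lceil N^\beta\rceil .$$

The item structure model of [6] is $\alpha=1$. When $\alpha>1$, almost every user has a type of their own.

We use two upper bounds from [6, Theorems 4.1 and 6.1], whose hypotheses hold here for large $N$. With $r_1=\lceil2\log(Nq_U^2)\rceil$ and $r_2=\lceil2\log(2Nq^2)\rceil$, they state that

$$R(T)\le r_1/2+(2q_U+2)T/N+2,\tag{2}$$

$$R(T)\le4+\max\big\{52\log T,\ 48\sqrt{qr_2T/N},\ 270\,r_2T/N\big\}.\tag{3}$$

## 3 Main results

### 3.1 The cold start time

For $\beta\ge1$ define

$$a=\min\{\alpha,1\},\qquad\theta=\frac{\beta}{\beta-1+a},\qquad\kappa=\lfloor\theta\rfloor .$$

In particular $\kappa=1$ when $\alpha\ge1$. For $\alpha\ge1$ define also

$$\sigma_k=\mathbb E\,\frac1{1+k(1+Z)},$$

where $Z\sim\mathrm{Poisson}(1)$ if $\alpha=1$ and $Z=0$ if $\alpha>1$. The sequence $\sigma_k$ decreases to zero.

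**Theorem 3.1.** *Fix $\gamma\in(0,1/2)$. If $\beta<1$, then $\mathsf{coldstart}(\gamma)=\Theta(1)$. Suppose that $\beta\ge1$ and $\theta\notin\{2,3,\dots\}$.*

*(a) If $\gamma>\frac1{\kappa+1}$, then $\mathsf{coldstart}(\gamma)=\Theta(1)$.*

*(b) If $\gamma<\frac1{\kappa+1}$ and $\beta=1$, then*
$$\mathsf{coldstart}(\gamma)=(1+o(1))\,\frac{\log^*N}{(\kappa+1)\gamma}.$$

*(c) If $\gamma<\frac1{\kappa+1}$, $\beta>1$, and either $\alpha<1$ or $\gamma>\sigma_1$, then $\mathsf{coldstart}(\gamma)=\Theta(\log N)$.*

*(d) If $\beta>1$, $\alpha\ge1$ and $\sigma_{k+1}<\gamma<\sigma_k$ for an integer $k\ge1$, then*
$$\mathsf{coldstart}(\gamma)=\Theta\Big(\frac{q_I}N(\log N)^{1-1/k}\Big).$$

In the item structure model, $\sigma_1=1/e$, $\sigma_2\approx0.231$, $\sigma_3\approx0.169$ and $\sigma_4\approx0.133$. For $\beta>1$ the first few regimes are:

| Target slope $\gamma$ | Order of the cold start time |
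|---|---|
| $(\sigma_1,1/2)$ | $\log N$ |
| $(\sigma_2,\sigma_1)$ | $q_I/N$ |
| $(\sigma_3,\sigma_2)$ | $(q_I/N)(\log N)^{1/2}$ |
| $(\sigma_4,\sigma_3)$ | $(q_I/N)(\log N)^{2/3}$ |

The theorem also shows that the two kinds of structure can do together what neither does alone. Take $\gamma=0.35$. For $(\alpha,\beta)=(1/4,5/4)$ the cold start time is bounded. Raising $\alpha$ to 1 makes it $\Theta(N^{1/4})$, and raising $\beta$ above $3/2$ instead makes it $\Theta(\log N)$.

All the slopes have the same origin. When $n$ identical users try one item from a known $k$-cluster, they obtain one dislike or $kn$ likes with equal probability. The resulting slope is $1/(1+kn)$. The question is therefore when clusters of each size can be found.

### 3.2 Short horizons

**Theorem 3.2 (Upper bounds).** *Let $\beta\ge1$, and let $k$ be a positive integer with $k=1$ or $k<\theta$.*

*(i) For $T\le\log N$, $\;R(T)\le\big(\frac1{k+1}+o(1)\big)T+O(1)$.*

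*(ii) If $\beta=1$ and $T=O(\log^*N)$, then $R(T)\le\big(\frac1{k+1}+o(1)\big)\log^*N$.*

*(iii) If $\alpha=1$ and $T=O(\log N)$, then $R(T)\le(\sigma_1+o(1))T+3\log N+2$.*

**Theorem 3.3 (Lower bound).** *The bound $R(T)\ge\big(\frac1{\kappa+1}-o(1)\big)T$ holds uniformly in each of the following ranges:*

*(i) $\beta>1$ and $T\le\epsilon\log N$, for some $\epsilon=\epsilon(\alpha,\beta)>0$;*

*(ii) $\beta=1$ and $T\le(1-\delta)\log^*N$, for any fixed $\delta>0$.*

### 3.3 Long horizons

In the next two theorems $\alpha\ge1$, $\beta>1$, the integer $k\ge1$ is fixed, and

$$T_k=\frac qN(\log N)^{1-1/k}.$$

**Theorem 3.4 (Upper bound).** *For each $\epsilon\in(0,1/3)$ there is a constant $C$ such that $T=\lceil CT_k\rceil$ satisfies $R(T)\le(\sigma_{k+1}+2\epsilon+o(1))T$.*

**Theorem 3.5 (Lower bound).** *There is $C=C(\beta,k)$ such that, for each fixed $c\in(0,1)$ and uniformly over $cT_k/2\le T\le cT_k$,*
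$$R(T)\ge(\sigma_k-Cc^k-o(1))\,T.$$

*Proof of Theorem 3.1.* The case $\beta<1$ follows from (3), and (a) from Theorem 3.2(i), by taking $T$ to be a large constant.

In (b), the upper bound is Theorem 3.2(ii). Theorem 3.3(ii) excludes horizons up to $(1-\delta)\log^*N$. By monotonicity it also gives $R(T)\ge(1-\delta-o(1))\log^*N/(\kappa+1)$ for all larger $T$. Since $\delta$ is arbitrary, the lower bound follows.

In (c), combine Theorem 3.3(i) with (2) if $\alpha<1$, and with Theorem 3.2(iii) if $\alpha=1$. The case $\alpha>1$ does not arise, since then $\sigma_1=1/2$.

In (d), the upper bound is Theorem 3.4. For the lower bound choose $c$ with $\sigma_k-Cc^k>\gamma$. If some $T\le cT_k$ had $R(T)\le\gamma T$, then by (1) so would a multiple of $T$ in $[cT_k/2,cT_k]$. This contradicts Theorem 3.5. ∎

## 4 Short horizons: algorithms and analysis

Our algorithms estimate which users or items share a type, and these estimates are correct whp. We analyze the *idealized* algorithm in which they are replaced by the truth. The two regrets differ by $o(T)$. A user with no assigned task receives a new item.

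### 4.1 Exploiting clusters

Suppose that $n$ users of one type are given a list of $K$ clusters, each containing $k$ items they have not seen.

> **Exploit.** In each round, each user takes an unseen item from a cluster already found to be liked, if there is one. Otherwise the user *opens* the next unopened cluster by trying its first item. Different users open different clusters.

**Lemma 4.1.** *If the preferences for the clusters are independent and uniform, the expected number of dislikes per user in $T$ rounds is at most*
$$\frac T{1+kn}+1+T\,\mathbb P\big[\mathrm{Bin}(K-n,\tfrac12)\le T/k\big].$$

*Proof.* First let the list be infinite. Let $F^+$ and $F^-$ count the liked and disliked clusters opened so far, and let $D_u$ count the dislikes of $u$. After round $t$, user $u$ has a backlog of $kF^+-t+D_u$ unseen items from liked clusters.

Only users with backlog zero open clusters, and these users have the smallest $D_u$. So the backlogs always differ by at most one. A user who has just opened a cluster has backlog at most $kn$, and in a round without openings all backlogs fall. Hence no backlog exceeds $kn+1$. Summing over users at time $T$ gives

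$$knF^++F^--nT\le n(kn+1).$$

Since $\mathbb EF^+=\mathbb EF^-$, this yields the first two terms.

If cluster $K+1$ is ever opened, its opener has seen every item of the liked clusters among the first $K-n$. At most $T/k$ of these clusters are then liked. This accounts for the last term. ∎

### 4.2 Proof of Theorem 3.2(i)

For $k=1$, recommend new items. Otherwise $k<\theta$ means that $k(1-\alpha)>(k-1)\beta$. Choose $\epsilon\in(0,\alpha/2)$ with $k(1-\alpha-3\epsilon)>(k-1)\beta$, and an integer $r$ with $\epsilon2^r>2$. Put $M=\lfloor N^{1-\alpha-3\epsilon}\rfloor$ and $\delta=N^{-\alpha/2-\epsilon}$.

> **Fingerprint.**
> 1. All users rate the same $r$ items. Their answers divide them into $2^r$ classes.
> 2. In one round, split each class evenly among $M$ new items. Let $\widehat\mu_c(i)$ be the average rating of item $i$ in class $c$.
> 3. Declare $i$ and $i'$ to have the same type if $|\widehat\mu_c(i)-\widehat\mu_c(i')|\le2\delta$ for every $c$.

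Since $M=o(q)$, whp the first $r$ items have distinct types, none of which occurs among the $M$ items. Whp every class contains $\Theta(q_U)$ user types and $\Theta(N)$ users.

Let $\mu_c(j)$ be the average of $\xi_{g,j}$ over the user types $g$ in class $c$. Given $\Xi$, the item types and the classes, the users' types are independent and uniform within their classes. Each $\widehat\mu_c(i)$ averages $\Theta(N^{\alpha+3\epsilon})$ ratings. By Hoeffding's inequality, whp $|\widehat\mu_c(i)-\mu_c(\tau(i))|\le\delta$ for all $c$ and $i$.

A sum of $\Theta(q_U)$ uniform signs has point probabilities $O(q_U^{-1/2})$. So for distinct types $j,j'$ occurring among the $M$ items,

$$\mathbb P\big[|\mu_c(j)-\mu_c(j')|\le4\delta\big]=O\big(q_U^{-1/2}+\delta q_U^{1/2}\big)=O(N^{-\epsilon}).$$

Given the classes of user types, these events are independent over $c$. They all occur with probability $O(N^{-\epsilon2^r})=o(M^{-2})$. Thus Step 3 is correct for all pairs whp.

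The number of types containing at least $k$ of the $M$ items has mean $\Theta(M^k/q^{k-1})=N^{\Omega(1)}$. Its variance is at most its mean, because the indicators for different types are negatively correlated. So whp we obtain $N^{\Omega(1)}$ clusters of size $k$ with distinct types.

Each user now runs Exploit alone. The idealized list depends only on item types, so Lemma 4.1 applies with $n=1$. If Exploit calls for the item that the user rated in Step 2, we reuse that rating and substitute a new item, at a cost of at most one. The regret is at most $T/(k+1)+r+3+o(T)$. ∎

### 4.3 Proof of Theorem 3.2(ii)

Here $q=N$. Let $\Lambda=\log^*N$ and $w=\lceil\Lambda^{1/10}\rceil$. After Fingerprint (omitted if $k=1$), set aside $n=\lfloor N/w\rfloor$ users as *searchers*. They contribute $o(T)$ to the regret whatever they receive. The other users follow part (i) until the search ends. Define

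$$b_0=w,\qquad b_{s+1}=\min\{\lceil(5/4)^{b_s}\rceil,\ \lceil2\log N\rceil\}.$$

> **Filter.**
> 1. All searchers rate $w^6$ reference items. Take a pool of $w^5N$ new items, and call every pair of a pool item and a reference *alive*.
> 2. In stage $s=0,1,\dots$, test each pool item that belongs to an alive pair on a block of $b_s$ searchers. In every round, the blocks are cut from a new random ordering of the searchers. A pair dies if a member of the block rates its two items differently.
> 3. Abort if a stage $s\ge1$ does not fit in one round. Stop after the first stage with $b_s=\lceil2\log N\rceil$.

If a searcher has already rated the assigned item, the old rating is reused.

Step 1 and stage 0 take $O(w^7)=o(\Lambda)$ rounds. Until the cap is reached, $z_s=b_s/10$ satisfies $z_{s+1}\ge9^{z_s}/10\ge2^{z_s}$. So there are at most $\Lambda$ further stages.

Whp any two columns of $\Xi$ agree in at most $0.6q_U$ rows. It follows that whp any two item types are rated alike by at most $2n/3$ searchers. Both statements use Hoeffding's inequality and a union bound. Condition on the latter event.

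A pair of unequal types then survives stage $s$ with probability at most $(2/3)^{b_s}$. The expected number of pairs surviving that stage is at most $w^{11}\big(N(2/3)^{b_s}+1\big)$. By Markov's inequality, stage $s+1$ aborts with probability

$$O\big(w^{12}(5/6)^{w}+w^{12}\log N/N\big).$$

The sum over at most $\Lambda\le w^{10}$ stages is $o(1)$. The expected number of unequal pairs surviving the last stage is at most $w^{11}N(2/3)^{2\log N}=o(1)$.

Whp the references have distinct types, and each shares its type with at least $w^5/2$ pool items. We thus obtain $w^6$ clusters of size $\lfloor w^5/2\rfloor$, and the idealized list depends only on item types. Every non-searcher switches to this list. Since $T=O(w^{10})$, Lemma 4.1 bounds their remaining regret by $o(\Lambda)$. Their regret before the switch is at most $(\frac1{k+1}+o(1))\Lambda$. ∎

### 4.4 Proof of Theorem 3.2(iii)

Recover the groups in $\lceil3\log N\rceil$ rounds, using Lemma A.1. Each group then runs Exploit with $k=1$ on $\lceil\log^2N\rceil$ new items, whose types are distinct whp. Lemmas 4.1 and A.1 give the bound. ∎

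## 5 Short horizons: lower bound

### 5.1 Proof strategy

We give the algorithm the matrix $\Xi$. Early on, every user is still consistent with polynomially many types. A rating therefore says very little about the item, unless the same user has rated another item of its type. This leaves two sources of information.

- An item may be rated by roughly $N^a$ users or more. There are too few such items for $\kappa+1$ of them to share a type.
- A user may happen to rate two items of one type. For $\beta>1$ this whp never involves an item with fewer ratings. For $\beta=1$ the number of such accidents can only be exponentiated from one round to the next.

### 5.2 Proof of Theorem 3.3

Since $\kappa+1>\theta$, we can fix $\epsilon\in(0,a/5)$ with

$$(\kappa+1)(1-a+5\epsilon)<\kappa\beta.\tag{4}$$

In both ranges of the theorem, $T\le\epsilon\log N$. Put $\eta=N^{-a/2+\epsilon}$ and $m=N^{a-4\epsilon}$, so that $mT\eta^2\le N^{-\epsilon}$.

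Call $\Xi$ *regular* if, for every $r\le T$ distinct columns, each sign pattern appears in a fraction $(1\pm\eta/3)2^{-r}$ of the rows. There are $\exp(O(\log^2N))$ such conditions, and each fails with probability at most $2\exp(-N^\epsilon/27)$. So $\Xi$ is regular whp. We condition on a fixed regular $\Xi$ for the rest of the section.

Reveal ratings one at a time, in order of round and then user. A rating is *fresh* if the user has not yet rated an item of that type. Given all item types and earlier ratings, each user's type is uniform on the rows consistent with that user's ratings. Regularity therefore implies:

$$\text{a fresh rating has conditional mean in }[-\eta,\eta].\tag{5}$$

An item is *popular* at time $t$ if more than $m$ users receive it in rounds $1,\dots,t$. Let $x_i(t)$ be the number of users who by time $t$ have rated both $i$ and another item of type $\tau(i)$.

**Lemma 5.1.** *Fix $i$, $t$ and $0\le b\le\log N$. Let $S\subseteq[q]$ be a function of $\mathcal H_t$ and the types of the items other than $i$. Suppose $S$ is empty whenever $i$ is popular at time $t$. Then*
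$$\mathbb P[\tau(i)\in S,\ x_i(t)\le b]\le41\cdot2^b\,\mathbb E|S|/q+\mathrm{negl}.$$

*Proof.* Fix the types of the other items. At step $s$, user $u_s$ gives item $i_s$ the rating $L_s$. We consider steps in rounds $1,\dots,t$. Let $p_s^j$ be the conditional probability of the observed rating under the hypothesis $\tau(i)=j$.

Call step $s$ *relevant* if $i_s=i$, or if $u_s$ has previously rated $i$ and has previously rated no item of type $\tau(i_s)$ apart from possibly $i$. At an irrelevant step, $p_s^j$ is the same for all hypotheses $j$ not yet ruled out.

A relevant step is *$j$-forced* if it is not fresh under hypothesis $j$. The number $x^j$ of $j$-forced steps equals the number of users who have rated both $i$ and another item of type $j$. In particular $x^{\tau(i)}=x_i(t)$.

At every other relevant step, (5) gives $p_s^j=(1+L_s\mu_s^j)/2$, with $\mu_s^j$ predictable and $|\mu_s^j|\le\eta$. Set $\mu_s^j=0$ at all remaining steps, and after $j$ is ruled out. The posterior of $\tau(i)$ is proportional to

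$$W_j=\prod_{s\text{ relevant}}2p_s^j\le2^{x^j}\prod_s(1+L_s\mu_s^j),$$

and equality holds if $x^j=0$.

Let $Z_j=\sum_sL_s\mu_s^j$. Conditionally on the true type of $i$, split $Z_j$ into a martingale and its compensator. If $i$ is not popular, there are at most $mT$ relevant steps. If also $x_i(t)\le b$, the compensator has absolute value at most $mT\eta^2+b\eta=o(1)$.

The martingale moves only at relevant steps, by at most $2\eta$. By Azuma's inequality, it exceeds $1/2$ in absolute value during the first $mT$ such steps with probability at most $2\exp(-N^\epsilon/32)$. At negligible cost we may therefore restrict to the event $A=\{\max_j|Z_j|\le1\}$, which is determined by $\mathcal H_t$ and the fixed types.

Suppose $A$ holds and $i$ is not popular. Since $e^{z-z^2}\le1+z\le e^z$ for $|z|\le1/2$, each product $\prod_s(1+L_s\mu_s^j)$ lies in $[e^{-2},e]$. At least $q-mT\ge q/2$ types have $x^j=0$. So every type with $x^j\le b$ has posterior probability at most $2e^32^b/q\le41\cdot2^b/q$. Sum over $j\in S$. ∎

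Let $X_t$ be the sum of $x_i(t)$ over the items that are not popular at time $t$.

**Lemma 5.2.** *Whp $X_t\le\log\log N$ for all $t\le T$.*

*Proof.* The recommendations of round $t+1$ are determined by $\mathcal H_t$. If user $u$ receives $i$ by round $t+1$ and $i$ is not popular at time $t+1$, let $S_{i,u}$ be the set of types of the other items that $u$ receives by then. Otherwise let $S_{i,u}$ be empty. Then

$$X_{t+1}=\sum_{i,u}\mathbf 1[\tau(i)\in S_{i,u}],\qquad\sum_{i,u}|S_{i,u}|\le NT^2.$$

For $b\le\log N$, Lemma 5.1 gives

$$\mathbb E\big[X_{t+1}\mathbf 1[X_t\le b]\big]\le41\cdot2^bNT^2/q+\mathrm{negl}.\tag{6}$$

If $\beta>1$, take $b=0$. The probability that some $X_t$ is positive is at most $41NT^3/q+\mathrm{negl}=o(1)$.

If $\beta=1$, let $\Lambda=\log^*N$, $b_0=0$ and $b_{t+1}=\Lambda^42^{b_t}$. The sequence $z_t=b_t+8\log\Lambda$ satisfies $z_{t+1}\le2^{z_t}$. Hence

$$\log^*b_T\le T+\log^*(8\log\Lambda)\le\Lambda-3,$$

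and so $b_T\le\log\log N$. By (6) and Markov's inequality, the probability that $X_t>b_t$ for some $t\le T$ is at most $41T^3/\Lambda^4+\mathrm{negl}=o(1)$. ∎

**Lemma 5.3.** *Whp no type has $\kappa+1$ popular items at time $T$.*

*Proof.* There are at most $M=NT/m\le N^{1-a+5\epsilon}$ popular items. Let $Y_r$ count the types with at least $r$ of them. Put $y_1=M$ and $y_{r+1}=y_rM\log^2N/q$. We show by induction that whp $Y_r\le y_r$ for $r\le\kappa+1$. This suffices, since $y_{\kappa+1}<1$ by (4).

The case $r=1$ is immediate. For the inductive step, let $S_{i,t}$ be the set of types having at least $r$ items other than $i$ that are popular at time $t+1$. Replace it by the empty set unless it has at most $y_r$ elements and $i$ first becomes popular at time $t+1$. Then $\sum_{i,t}|S_{i,t}|\le My_r$.

Suppose that $Y_r\le y_r$ and the event of Lemma 5.2 holds. In each type counted by $Y_{r+1}$, a last item to become popular satisfies $\tau(i)\in S_{i,t}$ and $x_i(t)\le\log\log N$ for some $t$. By Lemma 5.1, the expected number of such pairs $(i,t)$ is at most

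$$41(\log N)My_r/q+\mathrm{negl}=o(y_{r+1}).$$

Markov's inequality completes the induction. ∎

To finish, let $F^+$ and $F^-$ count fresh likes and fresh dislikes, and let $D$ count all dislikes. By (5),

$$\mathbb EF^+\le(1+o(1))\,\mathbb EF^-\le(1+o(1))\,\mathbb ED.$$

Suppose the events of both lemmas hold and a user rates at least two items of one type. At most $\kappa$ of them are popular, and each of the others contributes one to $X_T$ through this user. The total number of likes is thus at most $\kappa F^++\log\log N$. Taking expectations,

$$NT-\mathbb ED\le(\kappa+o(1))\,\mathbb ED+o(NT),$$

which proves Theorem 3.3. ∎

## 6 Long horizons: algorithm and analysis

### 6.1 Algorithm

In $T$ rounds, a block of $\log q$ users who all rate the same items can compare only $T$ items with one another. We build a *panel* of $O(\log^2q)$ users that compares order $T\log q$ items with one another, still using $O(\log q)$ ratings per item.

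Set

$$h=\lceil2\log q\rceil,\qquad J=\Big\lfloor\frac{\epsilon N}{3h^2}\Big\rfloor,\qquad\ell=\frac{\epsilon Th}{10}.$$

A panel consists of $3h^2$ users of distinct types, indexed by a lane $x\in\mathbb Z_h$ and a layer $r\in[3h]$. Fix shifts $v_1,\dots,v_{3h}\in\mathbb Z_h$.

An item enters the panel in a uniformly random lane $x_1$, chosen independently for each item and panel. In layer $r$ it is rated by user $(x_r,r)$. It moves to $x_{r+1}=x_r+v_r$ if liked, and to $x_{r+1}=x_r$ otherwise. Two items *match* in the panel if their last $h$ ratings form the same sequence.

**Lemma 6.1.** *The shifts can be chosen so that each $x_r$ is uniform, items of different types match with probability $2^{-h}$, and items of the same type match with probability at least $1/2$.*

*Proof.* The ratings along one path are distinct entries of one column of $\Xi$. They are therefore independent, uniform, and independent of $x_1$. Different columns are independent. This gives the first two properties for any shifts.

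Now choose the shifts independently and uniformly, and consider two items of one type. Once in the same lane, they stay together. If they occupy different lanes in layer $r$, their ratings differ with probability $1/2$. In that case exactly one value of $v_r$ brings them together. So they are together by layer $2h+1$ with probability at least $1-(1-\frac1{2h})^{2h}>1/2$. Some fixed choice of shifts does at least as well. ∎

> **Route.**
> 1. Recover the groups as in Lemma A.1. Form $J$ disjoint panels from users who are alone in their groups.
> 2. Take $\mathrm{Poisson}(\ell)$ new *reference* items and pass each through every panel. For each panel, take an independent $\mathrm{Poisson}(\ell)$ number of new *probe* items and pass them through that panel only.
> 3. Discard every reference that matches an earlier reference in some panel. Each remaining reference that matches at least $k$ probes forms a $(k+1)$-cluster with the first $k$ of them.
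> 4. Every group outside the panels runs Exploit on these clusters.

Step 2 is pipelined. Each item draws an independent uniform batch number $b\in[3h]$ and passes layer $r$ during slot $b+r-1$. A slot lasts $\lceil5\ell/(3h^2)\rceil$ rounds, and the algorithm aborts if some user has too many items in a slot. Step 2 thus takes at most $\epsilon T+6h$ rounds.

### 6.2 Proof of Theorem 3.4

By Lemma A.1, Step 1 succeeds whp. Condition on the user types and consider the idealized Step 1. By Poisson splitting and independence of the columns of $\Xi$, the items and paths belonging to different types are independent. Note that $\ell/q\to0$ and $\ell=N^{\Omega(1)}$.

**The schedule fits.** Fix a panel user and a batch. The panel receives $A_j\sim\mathrm{Poisson}(2\ell/q)$ items of type $j$. Let $Y_j$ of them reach this user in this batch, so that $\mathbb E[Y_j\mid A_j]=A_j/(3h^2)$. Convexity of the exponential on $[0,A_j]$ gives

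$$\mathbb Ee^{Y_j}\le1+\frac{\mathbb Ee^{A_j}-1}{3h^2}\le1+\frac{4\ell}{3h^2q}.$$

Hence $\mathbb P[\sum_jY_j>5\ell/(3h^2)]\le e^{-\ell/(3h^2)}$. By a union bound over users and batches, the algorithm aborts with negligible probability.

**The matches are correct.** The expected number of matches between different types is $O(J\ell^22^{-h})=O(NT^2/q^2)=o(1)$. Two references of one type match in no panel with probability at most $2^{-J}$. So whp Step 3 keeps exactly the first reference of each type and makes no false match. We pass to the idealized version with these two properties.

**There are enough clusters.** Suppose type $j$ has a reference. Each panel independently contains a probe of type $j$ matching the first such reference, with probability at least $\frac12(1-e^{-\ell/q})\ge\ell/(3q)$.

Put $y=NT/q$. Since $J\ell/q=\Theta(y/h)\to0$, the number of clusters is binomial with mean at least

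$$(1-o(1))\,\frac{\ell}{k!}\Big(\frac{J\ell}{3q}\Big)^k\ \ge\ c_1T\,\frac{y^k}{h^{k-1}}\ \ge\ c_1(3\beta)^{1-k}C^k\,T,$$

where $c_1>0$ depends only on $\epsilon$ and $k$. For large $C$ the mean exceeds $10T$, so whp there are at least $5T$ clusters.

**Combining the bounds.** The idealized list depends on $\Xi$ only through the rows of panel users, and no other user shares those rows. Its clusters have distinct types, and no user outside the panels has seen their items. Lemma 4.1 therefore applies to every group outside the panels.

By Lemma A.1, Step 4 contributes at most $(\sigma_{k+1}+o(1))T$ to the regret. The panel users contribute at most $\epsilon T$, and the rounds of Steps 1 and 2 at most $\epsilon T+O(\log N)$. ∎

## 7 Long horizons: lower bound

### 7.1 Proof strategy

We give the algorithm the user types. To beat slope $\sigma_k$, a typical group must receive at least $k+1$ items from each of many types. Write $y=NT/q$. Two observations limit the number of such types.

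- *Finding a pair.* Only $O(NT^2)$ pairs of items are ever rated by a common group. So only $O(yT)$ types contain such a pair. This step uses the fact that $\Xi$ is hidden.
- *Enlarging it.* Only $O(NT/\log N)$ items receive order $\log N$ ratings, and fewer ratings do not suffice to steer these items toward the useful types. So each further item reduces the count by a factor $O(y/\log N)$. This step holds even when $\Xi$ is known.

Together these leave $O(Ty^k/\log^{k-1}N)$ useful types, which is too few when $y$ is a small multiple of $(\log N)^{1-1/k}$.

### 7.2 Proof of Theorem 3.5

Fix user types satisfying Lemma A.1(i), and let $n_g$ be the size of group $g$. Put

$$\epsilon=\tfrac14\min\{1,\beta-1\},\qquad d=\lfloor\epsilon\log N\rfloor,\qquad\lambda=y/d=\Theta\big((\log N)^{-1/k}\big).$$

Order the $NT$ ratings by round and then user, and call each one a *step*. We use the following terms.

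- Two items *meet* once some group has rated both.
- A type becomes *linked* at the first step at which two of its items meet. Exactly one of its pairs meets at that step, and these two items are its *founders*.
- An item becomes *deep* once $d$ groups have rated it. At most $NT/d=\lambda q$ items become deep.

Let $S_r$ be the set of types that, at the end, are linked and have at least $r$ deep items besides their founders.

**Proposition 7.1.** *For each fixed $r\ge0$ and all large $N$, $\ \mathbb E|S_r|\le5yT(9\lambda)^r$.*

We prove this in the next subsection, and first deduce the theorem.

Let $m_{g,j}$ be the number of items of type $j$ rated by group $g$, and let $e_g=\sum_j\max\{m_{g,j}-k,0\}$. Let $F_g^+$ and $F_g^-$ count the liked and disliked types that $g$ rates, and let $D_g$ count its dislikes.

The first rating of a type by a group reads a new entry of $\Xi$. So $\mathbb EF_g^+=\mathbb EF_g^-\le\mathbb ED_g$. Each item can be given to the group at most $n_g$ times, so $n_gT-D_g\le n_g(kF_g^++e_g)$. It follows that

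$$\mathbb ED_g\ge\frac{n_gT}{1+kn_g}-\mathbb Ee_g.\tag{7}$$

Only linked types contribute to $e_g$. If such a type has $z$ deep non-founders, its founders and deep items contribute at most $\max\{z+2-k,0\}$. This is the number of indices $r\ge k-1$ for which the type belongs to $S_r$. Each of its other items is rated by fewer than $d$ groups.

Since $y\le\log N$, every type has at most $\log^2N$ items in $[NT]$, except with negligible probability. On that event,

$$\sum_ge_g\le N\sum_{r=k-1}^{4k}|S_r|+N(\log N)^2|S_{4k}|+d(\log N)^2|S_0|.$$

Apply Proposition 7.1. Since $y\lambda^{k-1}=O(1)$ and $\lambda^k=O(1/\log N)$, every term except $N|S_{k-1}|$ has expectation $o(NT)$. Therefore

$$\frac1{NT}\sum_g\mathbb Ee_g\le5y(9\lambda)^{k-1}+o(1)\le5(9/\epsilon)^{k-1}c^k+o(1).$$

Sum (7) over $g$ and average over the user types, using Lemma A.1. This proves the theorem with $C=5(9/\epsilon)^{k-1}$. ∎

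### 7.3 Proofs of lemmas

Let $B_r$ count the types that already have at least $r$ deep non-founders when they become linked.

**Lemma 7.2.** *For each fixed $r\ge0$, $\ \mathbb EB_r\le4yT(3\lambda)^r$.*

*Proof.* Let $\mathcal E$ be the event that at least $qe^{-y}/2$ types contain no item of $[NT]$. The expected number of such types is $(1+o(1))qe^{-y}$, and $e^y=N^{o(1)}$. By the bounded differences inequality, $\mathcal E$ fails with negligible probability.

Fix the history $\mathcal H$ just before some step. With $\Xi$ averaged out, the posterior weight of an assignment $\tau\in[q]^{NT}$ is zero if $\tau$ forces two different values on an entry of $\Xi$. Otherwise it is proportional to $2^{-\nu(\tau)}$, where $\nu(\tau)$ is the number of distinct entries that have been read under $\tau$.

Call an item *heavy* if more than $N^{2/3}$ groups have rated it. Set $w(i)=3e^y/q$ for heavy items and $w(i)=2/q$ for the others. We claim that, for fixed $p$ and distinct items $i_0,\dots,i_p$,

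$$\mathbb P\big[\mathcal E,\text{ and }i_0,\dots,i_p\text{ share a type not yet linked}\mid\mathcal H\big]\le\prod_{l=1}^pw(i_l).\tag{8}$$

Take an assignment in this event. Move $i_1,\dots,i_p$ in turn, each to a type that currently contains no item it has met. Before and after a move, the entries read by the moved item are read by no other item. So the posterior weight does not change.

An item that is not heavy has met at most $N^{2/3}T\log N\le q/2$ items, and thus has at least $q/2$ destinations. A heavy item can move to any empty type, and at least $qe^{-y}/2-p\ge qe^{-y}/3$ of these remain.

Each assignment in the event therefore produces at least $\prod_lw(i_l)^{-1}$ assignments of equal weight. Different starting assignments produce disjoint sets, since the start is recovered by giving all the moved items the type of $i_0$. This proves (8).

A type is counted by $B_r$ at a given step only if two of its items meet for the first time at that step, it was not yet linked, and $r$ other items of that type are deep. The history before the step determines which pairs are about to meet and which items are deep.

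Over the whole run, at most $\sum_g\binom{n_gT}2\le\frac32NT^2$ pairs meet. There are at most $N^{1/3}T$ heavy items. At any step, the sum of $w$ over deep items is at most $2\lambda+3e^yN^{1/3}T/q\le3\lambda$.

Apply (8) to each meeting pair together with $r$ other deep items. Take $i_0$ from the pair, choosing a heavy member if there is one. Summing gives

$$\mathbb EB_r\le\Big(\frac{3NT^2}q+\frac{3e^yN^{2/3}T^2}q\Big)(3\lambda)^r+\mathrm{negl}\le4yT(3\lambda)^r.\qquad∎$$

For the second observation, the useful types are selected adaptively, so we need a property of $\Xi$ that holds for all sets of types at once. A *cube* is the set of item types that have prescribed ratings from $d$ specified groups. When item $i$ becomes deep, the types consistent with its ratings form a cube $C_i$.

**Lemma 7.3.** *Except with negligible probability over $\Xi$, every run of the algorithm and every $S\subseteq[q]$ satisfy*
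$$\sum_{i\text{ deep}}\frac{|S\cap C_i|+1}{|C_i|}\le5\lambda\big(|S|+N^{2\epsilon}\big).$$

*Proof.* There are at most $(2N)^d$ cubes, and $2^d\le N^\epsilon$. By a Chernoff bound, all cubes have size at least $q2^{-d-1}$, except with negligible probability.

Fix $S$ with $|S|\ge\lfloor N^{2\epsilon}\rfloor$. Call a cube $C$ *overfull* if $|S\cap C|>2^{1-d}|S|$. This has probability at most $\exp(-2^{-d}|S|/3)$, independently for cubes specified by disjoint sets of groups.

Let $p=\lceil2^d\log^2N\rceil$. The probability that some set of a given size $n\ge\lfloor N^{2\epsilon}\rfloor$ has $p$ overfull cubes with disjoint sets of groups is at most

$$q^n\big[(2N)^d\exp(-2^{-d}n/3)\big]^p\le q^n\exp(-n\log^2N/4).$$

The sum over $n$ is negligible. Assume that no such set exists.

For each $S$ of size at least $\lfloor N^{2\epsilon}\rfloor$, take a maximal family of overfull cubes with disjoint sets of groups. It involves at most $dp\le N^{2\epsilon}$ groups, and every overfull cube uses one of them. These groups rate at most $N^{2\epsilon}T\log N$ items in total. The sum in the lemma is therefore at most

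$$\frac{2^{d+1}}q\Big(\lambda q\,2^{1-d}|S|+N^{2\epsilon}T(\log N)|S|+\lambda q\Big)=(4+o(1))\lambda|S|,$$

where we used $3\epsilon<1$. A smaller set $S$ can first be enlarged to size $\lfloor N^{2\epsilon}\rfloor$. ∎

*Proof of Proposition 7.1.* The case $r=0$ follows from Lemma 7.2, so let $r\ge1$.

Consider the step at which an item $i$ becomes deep. Erase $i$ from the history through that step, and let $S^{(i)}$ be the set of types that are then linked and have at least $r-1$ deep non-founders. This set depends only on the history and the types of the other items. Erasing $i$ affects only its own type, so $S^{(i)}\subseteq S_{r-1}\cup\{\tau(i)\}$.

A type in $S_r$ that is not counted by $B_r$ acquires its $r$th deep non-founder $i$ after it is linked. Erasing a non-founder does not change the founders, so $\tau(i)\in S^{(i)}$.

Given $\Xi$, the other item types and the history through the step at which $i$ becomes deep, $\tau(i)$ is uniform on $C_i$. Hence

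$$\mathbb E|S_r|\le\mathbb EB_r+\mathbb E\sum_{i\text{ deep}}\frac{|S^{(i)}\cap C_i|}{|C_i|}\le\mathbb EB_r+\mathbb E\sum_{i\text{ deep}}\frac{|S_{r-1}\cap C_i|+1}{|C_i|}.$$

By Lemmas 7.2 and 7.3 and the inductive hypothesis,

$$\mathbb E|S_r|\le4yT(3\lambda)^r+25\lambda yT(9\lambda)^{r-1}+5\lambda N^{2\epsilon}+\mathrm{negl}.$$

Since $T=\Omega(N^{4\epsilon})$, the last two terms are $o(yT\lambda^r)$. Finally, $4\cdot3^r+25\cdot9^{r-1}\le37\cdot9^{r-1}<5\cdot9^r$, which completes the induction. ∎

## 8 Discussion

Theorem 3.1 says how far the cold start guarantee of item-item CF in [6] can be improved in the item structure model. For $\beta>1$ and $\sigma_{k+1}<\gamma<\sigma_k$, it can be improved by a factor of order $(\log N)^{1/k}$ and no more. For $q_I=N$, it can be improved from order $\log N$ to order $\log^*N$ and no more. For $\alpha<1<\beta$, user-user CF already has the optimal order when $\gamma<1/(\kappa+1)$.

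We have not determined the answer on the boundaries $\gamma=\sigma_k$, $\gamma=1/(\kappa+1)$ and $\theta\in\{2,3,\dots\}$, nor the leading constants outside case (b). Our algorithms use the model parameters and noiseless feedback. Route in particular relies on two paths staying together after they meet, which noise would disrupt. It would be interesting to know whether the fractional powers of $\log N$ survive a constant noise rate.

## Appendix A: Balls and bins

**Lemma A.1.** *Let $\alpha\ge1$, and let $n_g$ denote the group sizes.*

*(i) Whp $\max_gn_g\le\log N$, $\ \sum_gn_g^2\le3N$, and at least $N/3$ groups have size one.*

*(ii) If all users rate the same $\lceil3\log N\rceil$ new items, then whp two users give identical answers exactly when they belong to the same group.*

*(iii) For each $k\ge1$, $\ \mathbb E\,\frac1N\sum_g\frac{n_g}{1+kn_g}\to\sigma_k$.*

*Proof.* (i) Since $q_U\ge N$, some group has at least $r$ members with probability at most $N/r!$. This is $o(1)$ for $r\ge\log N$.

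Next, $\sum_gn_g^2$ equals $N$ plus twice the number of pairs of users with equal types. That number is a sum of pairwise independent indicators with mean at most $N/2$, so Chebyshev's inequality applies.

The number of groups of size one has mean $N(1-1/q_U)^{N-1}\ge N/e$, and is concentrated by the bounded differences inequality.

(ii) Whp the items have distinct types. Two different groups then give identical answers with probability at most $N^{-3}$. Take a union bound.

(iii) The expectation equals $\mathbb E[1/(1+k(1+Z_N))]$ with $Z_N\sim\mathrm{Bin}(N-1,1/q_U)$, and $Z_N$ converges in law to $Z$. ∎

## References

[1] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna, "Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons," COLT, 2017.

[2] K. Ariu, N. Ryu, S.-Y. Yun and A. Proutière, "Regret in online recommendation systems," NeurIPS, 2020.

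[3] L. Babai, P. Erdős and S. M. Selkow, "Random graph isomorphism," *SIAM Journal on Computing*, 1980.

[4] I. Benjamini, O. Schramm and D. B. Wilson, "Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read," STOC, 2005.

[5] G. Bresler, G. H. Chen and D. Shah, "A latent source model for online collaborative filtering," NeurIPS, 2014.

[6] G. Bresler and M. Karzand, "Regret bounds and regimes of optimality for user-user and item-item collaborative filtering," *IEEE Transactions on Information Theory*, 2021. arXiv:1711.02198.

[7] G. Bresler, D. Shah and L. F. Voloch, "Regret guarantees for item-item collaborative filtering," arXiv:1507.05371, 2015.

[8] I. Dinur, "Tight time-space lower bounds for finding multiple collision pairs and their applications," EUROCRYPT, 2020.

[9] R. Heckel and K. Ramchandran, "The sample complexity of online one-class collaborative filtering," ICML, 2017.

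[10] M. Karzand and G. Bresler, "Optimal sequential recommendations: exploiting user and item structure," arXiv:2504.19476, 2025.
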